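# A SHORT PROOF OF C-STATIONARITY FOR THE ELASTIC MODE APPROACH UNDER THE MIXED P PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Anitescu's global convergence theorem for the elastic mode approach to mathematical programs with complementarity constraints. Assume that the state equation has the mixed P property and that the parameter constraints satisfy a Mangasarian–Fromovitz condition. The theorem states that accumulation points of $\varepsilon^n$ stationary points of the elastic subproblems are feasible and C-stationary, provided that the penalty parameters satisfy $c^n\to\infty$ and $c^n\varepsilon^n\to0$. We bound the MPCC multipliers before the limit is known to be feasible, and then obtain feasibility from a single inequality. The proof uses only linear algebra and compactness, and it needs the two structural assumptions only at the accumulation point. We also recover M-stationarity under MPCC-LICQ and approximate second-order conditions, and strong stationarity if upper-level strict complementarity holds as well.

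**Key words.** MPCC, elastic mode, global convergence, mixed P property, C-stationarity.

**AMS subject classifications.** 65K10, 90C33.

## 1. Introduction.

Design problems whose state is an equilibrium, such as the contact of a membrane with an obstacle, lead to mathematical programs with complementarity constraints (MPCCs) [9]. The usual constraint qualifications fail for these programs, so their solutions are described by a hierarchy of stationarity concepts [10]. The elastic mode makes an MPCC accessible to a nonlinear programming solver by relaxing the difficult constraints and penalizing the amount of relaxation.

Most convergence theorems for such methods take the feasibility of the limit as given. Hu and Ralph [7], and Anitescu, Tseng, and Wright [2], prove C-stationarity of feasible accumulation points that satisfy the MPCC linear independence constraint qualification (MPCC-LICQ). For a related penalty, Lin and Ohtsuka [8] obtain feasibility by assuming that the penalized objective stays bounded. For the regularization of Scholtes [11], whose limits are feasible by construction, MPCC-LICQ can be weakened to a Mangasarian–Fromovitz condition [6].

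Anitescu [1, Theorem 2.5] proved both feasibility and C-stationarity for problems with the mixed P property and regular parameter constraints, when the subproblem tolerance is $o(1/c^n)$. His proof, the only one known to us, normalizes three different multiplier sequences. The first normalization, followed by a case analysis, shows that the elastic variable of the complementarity constraint vanishes. The second does the same for the elastic variable of the state equation, and the third bounds the MPCC multipliers. The supporting linear algebra reduces the problem to a P matrix and invokes the theorem that its transpose is again a P matrix.

In this work we show that the first two normalizations and the P matrix theory are unnecessary. The MPCC multipliers can be bounded without knowing that the limit is feasible. Once they are bounded, the approximate optimality conditions say directly that the penalty term is bounded, so the elastic variables tend to zero. The linear algebra reduces to the fact that a vector orthogonal to a basis is zero.

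Several ingredients are not ours. The multipliers (2.2), the sign estimate (2.6), and the normalization used to bound them come from [1], and Lemma 2.1 is equivalent to the combination of Lemma 2.1 and Theorem 2.2 there. Our proof of that lemma is a variant of the known nonsingularity properties of mixed P partitions [9, Proposition 6.1.5] and of matrix pairs with the W property [12]. The principle that a constraint qualification at infeasible points forces feasibility is classical for penalty methods in nonlinear programming [4]; see [3, Section 3.3] for a recent account. Our contribution is to apply that principle to the MPCC multipliers, through inequality (2.7). No result from the references is used in the proofs.

## 2. Bounded Multipliers Give Feasibility and C-Stationarity.

This section contains the complete proof of the main theorem. We begin with the one algebraic fact that it needs.

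### 2.1. A Dual Form of the Mixed P Property.

**Definition (mixed P partition)** [1, 9]. Let $A,B\in\mathbb R^{(m+l)\times m}$ and $C\in\mathbb R^{(m+l)\times l}$. We call $[A\ B\ C]$ a mixed P partition if

$$
Ay+Bw+Cz=0 \ \text{ and }\ y_kw_k\le0 \text{ for all } k\quad\Longrightarrow\quad (y,w,z)=0. \tag{2.1}
$$

**LEMMA 2.1.** *Let $[A\ B\ C]$ be a mixed P partition. If $C^T\theta=0$ and $(A^T\theta)_k(B^T\theta)_k\ge0$ for all $k$, then $\theta=0$.*

**Proof.** Write $A_k,B_k$ for the columns of $A,B$. Let $(s_k,t_k)=(\theta^TB_k,-\theta^TA_k)$ if this pair is nonzero, and $(s_k,t_k)=(1,0)$ otherwise. Then $s_kt_k\le0$, and $\theta$ is orthogonal to the $m$ vectors $s_kA_k+t_kB_k$ and to the $l$ columns of $C$.

These $m+l$ vectors are linearly independent. Indeed, if $\sum_k u_k(s_kA_k+t_kB_k)+Cz=0$, then (2.1) applies with $y_k=s_ku_k$ and $w_k=t_ku_k$. It gives $z=0$ and $u_k(s_k,t_k)=0$, hence $u=0$. The vectors therefore span $\mathbb R^{m+l}$, and $\theta=0$. ⋄

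### 2.2. The Problem and Its Elastic Relaxation.

Let $v=(x,y,w,z)$, with $x\in\mathbb R^{n_x}$, $y,w\in\mathbb R^m$, and $z\in\mathbb R^l$. Let $F$ take values in $\mathbb R^{m+l}$, and let $e$ denote a vector of ones. We consider the problem

$$
\text{(OMPV)}\qquad \min_v\ f(v)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad F(v)=0,\quad y,w\le0,\quad y^Tw\le0,
$$

and, for $c>0$, its elastic relaxation

$$
\text{(OMPV}(c)\text{)}\qquad
\begin{aligned}
\min_{v,\zeta}\ \ & f(v)+c(\zeta_1+\zeta_2)\\
\text{s.t.}\ \ & g(x)\le0,\quad h(x)=0,\quad -\zeta_1e\le F(v)\le\zeta_1e,\\
& y,w\le0,\quad y^Tw\le\zeta_2,\quad \zeta_1,\zeta_2\ge0.
\end{aligned}
$$

#### 2.2.1. Exact and Approximate Stationary Points.

For $\Lambda=(\lambda,\mu,\theta,a,b)$, the MPCC Lagrangian is

$$
L(v,\Lambda)=f(v)+\lambda^Th(x)+\mu^Tg(x)+\theta^TF(v)+a^Ty+b^Tw.
$$

We call $\Lambda$ an *MPCC multiplier* at a feasible point $v$ of (OMPV) if

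$$
\nabla_vL(v,\Lambda)=0,\qquad \mu\ge0,\qquad \mu^Tg(x)=0,\qquad y_ka_k=w_kb_k=0\ \text{ for all }k.
$$

Depending on the signs of such a multiplier, the point is

- *C-stationary* if $a_kb_k\ge0$ for all $k$;
- *M-stationary* if, in addition, there is no $k$ with $a_k<0$ and $b_k<0$;
- *strongly stationary* if $a_k,b_k\ge0$ whenever $y_k=w_k=0$.

The next definition is the one in [1], with the residual variables eliminated.

**Definition ($\varepsilon$ stationary point).** A point $(v,\zeta)$ with $y,w\le0$ and $\zeta\ge0$ is an $\varepsilon$ stationary point of (OMPV($c$)) if there are multipliers $\lambda$ and $\mu,\theta^+,\theta^-,\eta_y,\eta_w,\alpha_c,\alpha_1,\alpha_2\ge0$ such that, with

$$
\theta=\theta^+-\theta^-,\qquad a=\eta_y+\alpha_cw,\qquad b=\eta_w+\alpha_cy,\qquad \Lambda=(\lambda,\mu,\theta,a,b) \tag{2.2}
$$

and $\tau=e^T(\theta^++\theta^-)$, the following dual, primal, and complementarity conditions hold:

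$$
\|\nabla_vL(v,\Lambda)\|_\infty\le\varepsilon,\qquad |\tau+\alpha_1-c|\le\varepsilon,\qquad|\alpha_c+\alpha_2-c|\le\varepsilon, \tag{2.3}
$$

$$
g(x)\le\varepsilon e,\qquad\|h(x)\|_\infty\le\varepsilon,\qquad\|F(v)\|_\infty\le\zeta_1+\varepsilon,\qquad y^Tw\le\zeta_2+\varepsilon, \tag{2.4}
$$

$$
|\mu^Tg(x)|,\ \ |\tau\zeta_1-\theta^TF(v)|,\ \ |\alpha_c(\zeta_2-y^Tw)|,\ \ \alpha_1\zeta_1,\ \ \alpha_2\zeta_2,\ \ |y^T\eta_y|,\ \ |w^T\eta_w|\ \le\ \varepsilon. \tag{2.5}
$$

Here $\Lambda$ is held fixed when $L$ is differentiated. Note that $\tau\zeta_1-\theta^TF=(\zeta_1e-F)^T\theta^++(\zeta_1e+F)^T\theta^-$.

#### 2.2.2. The Convergence Theorem.

We use the following assumptions. The last two refer to a given point $v^*$, which need not be feasible.

**A1** The functions $f,g,h,F$ are continuously differentiable.

**A2** The gradients of the components of $h$ at $x^*$ are linearly independent, and there is a vector $p$ with $\nabla h(x^*)p=0$ and $\nabla g_i(x^*)p<0$ whenever $g_i(x^*)=0$.

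**A3** At $v^*$, $[\nabla_yF\ \ \nabla_wF\ \ \nabla_zF]$ is a mixed P partition.

**THEOREM 2.2.** *Assume **A1**. Let $(v^n,\zeta^n)$ be an $\varepsilon^n$ stationary point of (OMPV($c^n$)), with $\Lambda^n$ given by (2.2), where $c^n\to\infty$ and $c^n\varepsilon^n\to0$. Suppose that a subsequence of $v^n$ converges to a point $v^*$ at which **A2** and **A3** hold. Then, along this subsequence, $\Lambda^n$ is bounded and $\zeta^n\to0$. Moreover, $v^*$ is a feasible C-stationary point of (OMPV).*

**Proof.** We work on the given subsequence and omit the superscript $n$. Since $\varepsilon\to0$, we have $g(x^*)\le0$, $h(x^*)=0$, and $y^*,w^*\le0$. The terms of $y^T\eta_y$ and $w^T\eta_w$ are nonpositive, so by (2.5) each of them lies in $[-\varepsilon,0]$. Consequently,

$$
a_kb_k=\eta_{y,k}\eta_{w,k}+\alpha_c^2y_kw_k+\alpha_c(y_k\eta_{y,k}+w_k\eta_{w,k})\ \ge\ -2(c+\varepsilon)\varepsilon\ \to\ 0. \tag{2.6}
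$$

**Boundedness.** Suppose that $\Lambda$ is unbounded. On a further subsequence, $\|\Lambda\|\to\infty$ and $\Lambda/\|\Lambda\|\to(\bar\lambda,\bar\mu,\bar\theta,\bar a,\bar b)\ne0$. Dividing the first condition of (2.3) by $\|\Lambda\|$ gives, at $v^*$,

$$
\nabla h^T\bar\lambda+\nabla g^T\bar\mu+\nabla_xF^T\bar\theta=0,\qquad \nabla_yF^T\bar\theta=-\bar a,\qquad\nabla_wF^T\bar\theta=-\bar b,\qquad\nabla_zF^T\bar\theta=0.
$$

By (2.6), $\bar a_k\bar b_k\ge0$ for all $k$. Lemma 2.1 now gives $\bar\theta=0$, and so $\bar a=\bar b=0$.

By (2.5), $\bar\mu^Tg(x^*)=0$, so the vector $\bar\mu\ge0$ vanishes outside the active set. Multiplying the first equation by $p^T$ gives $\bar\mu=0$, and then **A2** gives $\bar\lambda=0$. This is a contradiction.

**Feasibility.** By (2.3), (2.5), and the identity $\alpha_cy^Tw=a^Ty-y^T\eta_y$,

$$
\begin{aligned}
(c-\varepsilon)(\zeta_1+\zeta_2)&\le(\tau+\alpha_1)\zeta_1+(\alpha_c+\alpha_2)\zeta_2\\
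&\le\theta^TF(v)+\alpha_cy^Tw+4\varepsilon\ \le\ \theta^TF(v)+a^Ty+5\varepsilon .
\end{aligned}\tag{2.7}
$$

The right-hand side is bounded and $c\to\infty$, so $\zeta\to0$. By (2.4), $v^*$ is feasible.

**C-stationarity.** Let $\Lambda^*$ be an accumulation point of $\Lambda$. Taking limits in (2.3), (2.5), and (2.6) gives $\nabla_vL(v^*,\Lambda^*)=0$, $\mu^*\ge0$, $\mu^{*T}g(x^*)=0$, and $a_k^*b_k^*\ge0$. Finally,

$$
y_ka_k-w_kb_k=y_k\eta_{y,k}-w_k\eta_{w,k}\to0,
$$

so $y_k^*a_k^*=w_k^*b_k^*$. One of $y_k^*,w_k^*$ is zero by feasibility, so both products are zero. ⋄

In particular, if the assumptions hold everywhere, then every accumulation point $(v^*,\zeta^*)$ has $\zeta^*=0$ and $v^*$ C-stationary. This is [1, Theorem 2.5]. That theorem also assumes second derivatives, feasibility of the linearized parameter constraints, and a safeguard on the subproblem solver. None of these is needed once the $\varepsilon^n$ stationary points are given.

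**Note.** The rank condition on $\nabla h$ is printed in [1] as "full column rank" but is used there as independence of the gradients, which is how we have stated it. The literal reading is covered too. In that case some $n_x$ rows of $\nabla h$ form a basis near $x^*$. Since $\lambda^n$ enters (2.3)–(2.5) only through $\nabla h(x^n)^T\lambda^n$, we may choose it to be supported on those rows, and the proof is unchanged.

**Example.** The condition $c^n\varepsilon^n\to0$ cannot be replaced by $c^n\varepsilon^n\le\delta$ for any $\delta>0$. Take scalar variables $x,y,w$, no $g,h,z$, and

$$
f=w-\delta y,\qquad F=y-w-x.
$$

Assumptions **A1**–**A3** hold everywhere. The point $x=y=-1/c$, $w=0$, $\zeta=0$ is $\delta/c$ stationary, with $\eta_y=\delta$, $\alpha_c=\alpha_1=c$, and the other multipliers zero. As $c\to\infty$ it tends to the origin. The only MPCC multiplier there is $(\theta,a,b)=(0,\delta,-1)$, so the origin is not C-stationary.

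### 2.3. Adaptive Choice of the Penalty Parameter.

The algorithm of [1] increases the penalty only when the elastic variables are too large. Fix $c^0>0$, $K>1$, and $q\ge1$. Given an $\varepsilon^n$ stationary point of (OMPV($c^n$)), set $c^{n+1}=Kc^n$ if $\zeta_1^n+\zeta_2^n>(\varepsilon^n)^{1/q}$, and $c^{n+1}=c^n$ otherwise. The same proof yields both alternatives of [1, Theorem 2.7].

**COROLLARY 2.3.** *Assume **A1** and $c^n\varepsilon^n\to0$, with $c^n$ chosen by this rule. Any accumulation point $v^*$ of $v^n$ at which **A2** and **A3** hold is C-stationary. If the penalty is increased only finitely often, then $v^*$ is strongly stationary.*

**Proof.** If $c^n\to\infty$, apply Theorem 2.2. Otherwise $c^n$ is eventually constant, so $\varepsilon^n\to0$ and the update rule gives $\zeta^n\to0$. This replaces the use of (2.7), and the rest of the proof of Theorem 2.2 applies as written. Now $\alpha_c^n$ is bounded. Hence, if $y_k^*=w_k^*=0$, then (2.2) gives $a_k^*=\lim\eta_{y,k}^n\ge0$ and $b_k^*=\lim\eta^n_{w,k}\ge0$. ⋄

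## 3. Second-Order Points Yield M-Stationarity under MPCC-LICQ.

For completeness, we derive the refinements [1, Theorems 3.1 and 3.2] from Theorem 2.2. The negative curvature argument goes back to [5, 11] and is also used in [1, 2, 7]. In this section the data are twice continuously differentiable.

**Definition (MPCC-LICQ, ULSC).** At a feasible point $v^*$, let $J(v)$ be the Jacobian of $h$, $F$, and those functions $g_i$, $y_j$, $w_j$ that vanish at $v^*$. MPCC-LICQ holds at $v^*$ if $J(v^*)$ has full row rank. Upper-level strict complementarity (ULSC) holds if some MPCC multiplier satisfies $a_kb_k\ne0$ whenever $y^*_k=w^*_k=0$.

**Definition ($\varepsilon,\chi$ second-order point).** An $\varepsilon$ stationary point of (OMPV($c$)) is an $\varepsilon,\chi$ second-order point if

$$
d^T\nabla^2_{vv}L(v,\Lambda)\,d+2\alpha_c\,d_y^Td_w\ge0 \tag{3.1}
$$

for every $(d,d_\zeta)$ orthogonal to the gradients of

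- the active bounds among $y,w\le0$ and $\zeta\ge0$, and
- all other constraint functions whose absolute value is at most $\chi$.

The left-hand side of (3.1) is the Hessian form of the Lagrangian of (OMPV($c$)). The second-order points of [1] therefore satisfy this definition.

**THEOREM 3.1.** *In the setting of Theorem 2.2, with twice continuously differentiable data, suppose that $(v^n,\zeta^n)$ is an $\varepsilon^n,\chi^n$ second-order point, that $\chi^n\to0$, and that MPCC-LICQ holds at $v^*$. Then $v^*$ is M-stationary. If ULSC also holds at $v^*$, then $v^*$ is strongly stationary.*

**Proof.** Pass to a subsequence on which $v^n\to v^*$ and $\Lambda^n\to\Lambda^*$, and omit the superscript $n$. Suppose that $a_k^*<0$ and $b_k^*<0$ for some $k$, so that $y_k^*=w_k^*=0$. For large $n$,

$$
\alpha_cw_k\le a_k<0,\qquad\alpha_cy_k\le b_k<0 .
$$

It follows that $y_k,w_k<0$ and that $\alpha_c\to\infty$. We also have $\zeta_2>0$ for large $n$, because (2.5) gives

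$$
\alpha_c^2\zeta_2\ \ge\ \alpha_c^2y^Tw-\alpha_c\varepsilon\ \ge\ a_kb_k-(c+\varepsilon)\varepsilon\ \to\ a_k^*b_k^*>0 .
$$

Let $r$ have entry $1$ in the row of $J$ belonging to $y_k$, entry $-1$ in the row belonging to $w_k$, and zeros elsewhere. By MPCC-LICQ, for large $n$ the systems $J(v)d=r$ have a bounded sequence of solutions. For $j\ne k$, one of $y_j^*,w_j^*$ is zero, so $d_{y,j}d_{w,j}=0$. Thus $d_y^Td_w=-1$.

Set $d_\zeta=(0,\ w^Td_y+y^Td_w)$. Then $(d,d_\zeta)$ is orthogonal to all constraint gradients of (OMPV($c$)), with two kinds of exceptions. The first consists of the bounds on $y_k$, $w_k$, and $\zeta_2$, which are inactive. The second consists of constraints $g_i,y_j,w_j\le0$ that hold strictly at $v^*$, and whose values are below $-\chi$ for large $n$. Hence (3.1) applies. Its left-hand side is $O(1)-2\alpha_c\to-\infty$, a contradiction. This proves M-stationarity.

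Under MPCC-LICQ, $\Lambda^*$ is the only MPCC multiplier. If ULSC holds, then $a_k^*b_k^*>0$ whenever $y_k^*=w_k^*=0$. The two factors are not both negative, so both are positive. ⋄

## 4. Conclusions.

Under the mixed P property and a Mangasarian–Fromovitz condition on the parameters, with $c^n\to\infty$ and $c^n\varepsilon^n\to0$, one bound on the MPCC multipliers gives both feasibility and C-stationarity of accumulation points (Theorem 2.2). The same bound gives the results for the adaptive penalty rule (Corollary 2.3) and, under MPCC-LICQ and approximate second-order conditions, M-stationarity (Theorem 3.1). The existence of accumulation points is a separate question, for which sufficient conditions are given in [1, Section 4].
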